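# Fixed Routing Fractions in Joint Bidding and Geographical Load Balancing: How Much Do They Cost?

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the joint bidding and geographical load balancing model of Zhang, Deng, Chen and Wang, electricity is bought through arbitrary bidding curves, but each region splits its workload in fractions fixed a day ahead. We ask how much this loses against routing that reacts to all realized workloads. Let $\theta>1$ bound the factor by which day-ahead bidding can cut the cost of a constant load, and let $L=(\theta-1)/\ln\theta$. Assume that workloads are independent, capacities do not bind, and routing does not react to prices. We turn any dynamic policy into explicit fixed fractions that multiply the expected electricity bill of every datacenter by at most $1+L$, whatever the size of the network. The worst-case ratio of optimal total costs lies between $L$ and $1+L$. When unused electricity earns no rebate, it is within $1/\ln\theta$ of $1+L$. Against policies in which each region reacts only to its own workload, through thresholds, the worst-case ratio is exactly $(\theta-1)/(d(\theta^{1/d}-1))$ when a region reaches at most $d$ datacenters. This tends to $L$, so coordination among regions adds at most one to the worst case. Without independence, the worst-case ratio against dynamic routing is exactly $\theta$.**

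## I. INTRODUCTION

A cloud service provider (CSP) can lower its electricity bill by bidding in day-ahead markets and by moving workload among its datacenters, a practice known as geographical load balancing (GLB) [2], [3]. Zhang *et al.* [1] optimize the two together when prices and workloads are both random. They find that price uncertainty helps the CSP and that workload uncertainty hurts it.

Their model gives the two decisions very different freedom. A bid is an arbitrary monotone curve, so the purchase responds to the price. The routing is a matrix of fractions, so a region that sends 30% of its ordinary traffic to a datacenter also sends it 30% of a flash crowd. Their solution is optimal among such matrices. *How far can it be from the best policy that routes after seeing the workloads?*

We answer in terms of one market parameter. Let $\theta>1$ bound, in every market, the cost of a constant load without bidding divided by its cost with optimal bidding. If day-ahead and real-time prices have the same mean, this quotient is the "blessing" of price uncertainty found in [1]. Write

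$$L=\frac{\theta-1}{\ln\theta},\qquad L_d=\frac{\theta-1}{d(\theta^{1/d}-1)}. \tag{1}$$

Then $L_1=1$, $L_2=(1+\sqrt\theta)/2$, and $L_d$ increases to $L$. A short argument shows that fixed fractions lose at most a factor $\theta$, and we know of no better earlier bound.

We assume independent workloads and price-blind routing, as in [1]. Unlike [1], we assume that capacities do not bind. Our contributions are as follows.

▷ In Sec. IV, we convert any dynamic policy into explicit fixed fractions. Each datacenter's expected bill grows by a factor of at most $1+L$, and each link's mean traffic by a factor of at most $L$. The same fractions work for all price distributions that respect the bound $\theta$.

▷ In Sec. V, we consider threshold policies, which need no communication among regions. Fixed fractions are within $L_d$ of these when each region reaches at most $d$ datacenters. If no workload must be served locally, threshold policies are in turn within $(1+o(1))\ln\theta/\ln\ln\theta$ of dynamic routing as $\theta\to\infty$.

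▷ In Sec. VI, we show that $L_d$ is exact for every $\theta$, $d$ and rebate rate. We also show that $1+L$ is exact up to an additive $1$ for every rebate rate, and up to an additive $1/\ln\theta$ when there is no rebate. The instances use large networks.

▷ In Sec. VII, we show that two assumptions are necessary. With correlated workloads the worst-case ratio is $\theta$, and with binding capacities it is unbounded.

## II. ELECTRICITY COST PRELIMINARY

**Markets.** Consider one datacenter with a bounded random load $V\ge0$, independent of prices. The day-ahead price is a random variable $P\ge0$, and the expected real-time price is $\mu>0$. The CSP submits a nonincreasing curve $q(\cdot)$ and receives $q(P)$ units at price $P$. A shortfall costs $\mu$ per unit in expectation. A surplus is refunded at $\beta P$ per unit, where $\beta\in[0,1)$. As in [1], the optimal expected bill is

$$\rho(V)=\min_{q(\cdot)}\ \mathbb E\big[Pq(P)+\mu(V-q(P))^+-\beta P(q(P)-V)^+\big].$$

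**Cost Structure.** Define

$$g(s)=\mathbb E\min\{\mu s,\ (1-\beta+\beta s)P\},\qquad p=g(1)=\mathbb E\min\{\mu,P\}.$$

The function $g$ is concave and nondecreasing on $[0,1]$, and $ps\le g(s)\le\min\{p,\mu s\}$. A constant unit load costs $\mu$ without bidding and $p$ with it. Let

$$\mathcal Z=\{Z\ge0:\ \mathbb E[Z\mathbf 1_A]\le g(\Pr(A))\text{ for every event }A\}.$$

We call the members of $\mathcal Z$ *shadow prices*. The next proposition restates the optimal bid of [1, Theorem 2] in the standard language of spectral risk measures [4]. Its proof is in Appendix A.

***Proposition 1:*** We have $\rho(V)=\int_0^\infty g(\Pr(V>t))\,dt$. Moreover:

(a) Every $Z\in\mathcal Z$ satisfies $Z\le\mu$ and $\mathbb E[ZV]\le\rho(V)$.

(b) Some $Z\in\mathcal Z$ is a nondecreasing function of $V$ with $\mathbb EZ=p$ and $\mathbb E[ZV]=\rho(V)$.

In particular, for every constant $q\ge0$,

$$p\,\mathbb EV\le\rho(V)\le pq+\mu\,\mathbb E(V-q)^+. \tag{2}$$

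## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. Workloads and Routing Policies

There are finitely many regions $i$ and datacenters $j$, not necessarily equal in number. Region $i$ has a bounded workload $U_i\ge0$ with mean $m_i>0$. The workloads are independent, except in Sec. VII-A. Datacenter $j$ faces a market as in Sec. II, whose objects carry the subscript $j$. We assume

$$\mu_j\le\theta p_j\quad\text{for all }j. \tag{3}$$

Let $\mathcal A_i$ be the set of probability vectors over the datacenters that region $i$ can reach, with weight at least $\lambda_i\in[0,1]$ on its home datacenter. If the region reaches $d$ datacenters, then $\mathcal A_i$ is the convex hull of $d$ points.

A *policy* is a random matrix $X=(X_{ij})$ whose $i$th row lies in $U_i\mathcal A_i$. Workloads and policy are jointly independent of prices. We compare three classes.

- **Fixed fractions**, as in [1]: $X_{ij}=\alpha_{ij}U_i$, with rows $\alpha_i\in\mathcal A_i$.
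- **Threshold policies:** $X_{ij}=\int_0^{U_i}a_{ij}(t)\,dt$, with rows $a_i(t)\in\mathcal A_i$. For example, the first 10 MWh go to one datacenter and the rest to another. Any number of thresholds is allowed.
- **Dynamic policies:** all policies. Each $X_{ij}$ may depend on every workload.

### B. Problem Formulation

Given unit bandwidth costs $z_{ij}\ge0$, a policy with optimal bids costs

$$\sum_j\rho_j\Big(\sum_iX_{ij}\Big)+\sum_{i,j}z_{ij}\,\mathbb EX_{ij}.$$

Let $\mathsf{FIX}\ge\mathsf{THR}\ge\mathsf{DYN}$ be the infima over the three classes. Thus $\mathsf{FIX}$ is the value of problem **P1** of [1] without its capacity constraints. We seek the worst-case ratios among these values under (3).

The obvious way to freeze a policy is to average it, taking $\alpha_{ij}=\mathbb EX_{ij}/m_i$. This preserves all mean flows. By (2) with $q=0$ and (3),

$$\mathsf{FIX}\le\theta\cdot\mathsf{DYN}. \tag{4}$$

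**Challenges.** A dynamic policy has two advantages. A region can send its rare peaks to a different market than its base load. Different regions can also take turns at one datacenter, keeping its load flat. Bounding the two effects separately would multiply their factors. We show that the second effect costs only an additive one.

## IV. A GUARANTEE FOR FIXED FRACTIONS

### A. The Fractions and Their Guarantee

We average the dynamic policy with extra weight on each region's heavy hours. Write $U_i=u_i(\xi_i)$, where $u_i$ is nonincreasing and the $\xi_i$ are independent and uniform on $(0,1)$. Ties are broken by independent randomization. Define

$$B_i(s)=\frac1{m_i}\int_0^su_i(t)\,dt,\qquad \omega_i=\frac{L}{1+(\theta-1)B_i(\xi_i)}.$$

Here $B_i(\xi_i)$ is the share of the region's mean workload carried by hours heavier than the current one. Given a policy $X$, set

$$\alpha_{ij}=\frac{\mathbb E[\omega_iX_{ij}]}{m_i}. \tag{5}$$

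***Theorem 1:*** Let the workloads be independent, and let $X$ be any dynamic policy. The fractions (5) satisfy $\alpha_i\in\mathcal A_i$ and $\alpha_{ij}m_i\le L\,\mathbb EX_{ij}$. For every datacenter $j$ and every market satisfying (3),

$$\rho_j\Big(\sum_i\alpha_{ij}U_i\Big)\le(1+L)\,\rho_j\Big(\sum_iX_{ij}\Big). \tag{6}$$

Consequently, $\mathsf{FIX}\le(1+L)\,\mathsf{DYN}$.

The proof uses two propositions, which share a measure of how far a shadow price exceeds a level $c>0$:

$$\Phi_c(z)=\sup_{f\ge0}\{zf-c(e^f-1)\}=\begin{cases}z\ln(z/c)-z+c,&z\ge c,\\0,&0\le z\le c.\end{cases} \tag{7}$$

This function is convex and nondecreasing.

***Proposition 2:*** Let $\eta$ be a function of $\xi_i$ with values in $[0,\theta]$, and let $y=\mathbb E[\eta U_i]/m_i$. For every $c\ge1$,

$$\mathbb E(\omega_iy-Lc)^+\le\frac{\mathbb E\,\Phi_c(\eta)}{\ln\theta}.$$

***Proposition 3:*** Consider a market with $p=1$ and $\mu\le\theta$, and let $Z\in\mathcal Z$. Let $\xi_1,\dots,\xi_n$ be any independent random variables, and put $\eta_i=\mathbb E[Z\mid\xi_i]$. For $s\in(0,1]$ and $c=g(s)/s$,

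$$\sum_i\mathbb E\,\Phi_c(\eta_i)\le g(s)\ln(\theta/c).$$

The proofs are in Appendices B and C. Proposition 2 says that a region's weighted price $\omega_iy$ can exceed $Lc$ only to the extent that its workload is informative about the shadow price. Proposition 3 says that independent regions share one budget of such information, however many they are. The two factors of $\ln\theta$ cancel.

### B. Proof of the Guarantee

*Proof of Theorem 1:* The substitution $b=B_i(s)$ gives

$$\frac{\mathbb E[\omega_iU_i]}{m_i}=\int_0^1\frac{L\,db}{1+(\theta-1)b}=1.$$

Hence $\alpha_i$ is an average of the vectors $X_{i\cdot}/U_i\in\mathcal A_i$, and so lies in $\mathcal A_i$. The traffic bound follows from $\omega_i\le L$.

Fix $j$ and scale its prices so that $p=1$. Put $V=\sum_iX_{ij}$ and $W=\sum_i\alpha_{ij}U_i$. By Proposition 1(b), choose $Z\in\mathcal Z$ with $\rho(W)=\mathbb E[ZW]$. Define

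$$\eta_i=\mathbb E[Z\mid\xi_i]\in[0,\theta],\qquad y_i=\frac{\mathbb E[\eta_iU_i]}{m_i},\qquad M=\max_i\,\omega_iy_i.$$

Then

$$\rho(W)=\sum_i\alpha_{ij}m_iy_i=\sum_i\mathbb E[X_{ij}\,\omega_iy_i]\le\mathbb E[VM].$$

By Proposition 1(a), it suffices to show that $M/(1+L)\in\mathcal Z$. Let $A$ have probability $s>0$, and put $c=g(s)/s\in[1,\theta]$. Applying Propositions 2 and 3 in turn,

$$\begin{aligned}\mathbb E[M\mathbf 1_A]&\le Lcs+\sum_i\mathbb E(\omega_iy_i-Lc)^+\\&\le Lg(s)+\frac1{\ln\theta}\sum_i\mathbb E\,\Phi_c(\eta_i)\ \le\ (L+1)\,g(s).\end{aligned}$$

This proves (6). Summing the electricity and bandwidth bounds proves the last claim. ■

**Remarks.** (i) Given $X$, the fractions depend on the markets only through $\theta$. (ii) The total-cost guarantee passes to the optimal fractions computed in [1], so the CSP need not know a good dynamic policy. (iii) The factor $1+L$ improves on (4) exactly when $\theta>e$.

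## V. FIXED FRACTIONS VERSUS THRESHOLDS

### A. The Cost of Proportional Splitting

We now remove coordination from the benchmark.

***Theorem 2:*** If the workloads are independent and each region reaches at most $d$ datacenters, then $\mathsf{FIX}\le L_d\cdot\mathsf{THR}$.

*Proof:* **Separating the regions.** Let $\mathcal Z_j^\uparrow$ consist of those $Z\in\mathcal Z_j$ with $\mathbb EZ=p_j$ for which every $\mathbb E[Z\mid U_i]$ is a nondecreasing function of $U_i$. This set is convex. By independence, it contains the shadow price of Proposition 1(b) for every load $\sum_i\alpha_{ij}U_i$.

The minimax theorem [5] allows us to exchange minimum and supremum for a bilinear function on two convex sets, one of them compact. Hence

$$\mathsf{FIX}=\sup_{Z_j\in\mathcal Z_j^\uparrow}\ \sum_i\ \min_{\alpha_i\in\mathcal A_i}\ \sum_j\alpha_{ij}\,\mathbb E[(Z_j+z_{ij})U_i]. \tag{8}$$

Fix the $Z_j$. By Proposition 1(a), any policy costs at least $\sum_{i,j}\mathbb E[(Z_j+z_{ij})X_{ij}]$. We may therefore compare the two costs one region at a time.

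Fix region $i$, and let $v^1,\dots,v^d$ have convex hull $\mathcal A_i$. For $t\ge0$ with $\Pr(U_i>t)>0$, put

$$h_k(t)=\sum_jv_j^k\big(\mathbb E[Z_j\mid U_i>t]+z_{ij}\big),\qquad \nu(dt)=\frac{\Pr(U_i>t)}{m_i}\,dt.$$

The measure $\nu$ has mass one. Each conditional expectation is nondecreasing in $t$ and lies in $[p_j,\theta p_j]$. So $h_k$ is nondecreasing, and $\sup h_k\le\theta\inf h_k$.

Region $i$ contributes $m_iT$ to (8), where $T=\min_k\int h_k\,d\nu$. Under a threshold policy it contributes at least $m_i\int\min_kh_k\,d\nu$. It remains to show that

$$\int\min_kh_k\,d\nu\ge T/L_d. \tag{9}$$

**Reducing to steps.** Change variables to $x=1+(\theta-1)\nu((t,\infty))$. Then $\nu$ becomes uniform on $(1,\theta)$, and each $h_k$ becomes nonincreasing. For $w\in[1,\theta]$, let

$$e_w(x)=\begin{cases}\theta/w,&x<w,\\1/w,&x\ge w.\end{cases}$$

Each $e_w$ has mean one. The function $(h_k/\inf h_k-1)/(\theta-1)$ is nonincreasing with values in $[0,1]$, so it is a mixture of indicators of initial intervals. Therefore $h_k$, divided by its mean, is a mixture of the $e_w$.

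The left side of (9) is concave and monotone in each $h_k$. It thus suffices to prove (9) with $T=1$ for $h_k=e_{w_k}$, where $\theta=w_0\ge w_1\ge\dots\ge w_d\ge1$.

The minimum of these steps equals $1/w_k$ on $(w_k,w_{k-1})$, and $\theta/w_1$ on $(1,w_d)$. Its mean is

$$\frac1{\theta-1}\Big(\frac{\theta w_d}{w_1}+\sum_{k=2}^d\frac{w_{k-1}}{w_k}-d\Big).$$

The $d$ quotients have product $\theta$. By the arithmetic-geometric mean inequality, the mean is at least $d(\theta^{1/d}-1)/(\theta-1)=1/L_d$. ■

### B. The Cost of Not Communicating

Threshold policies lose far less than fixed fractions can when $\theta$ is large. Let $\Gamma>1$ solve $\Gamma\ln\Gamma-\Gamma+1=\ln\theta$, so that $\Gamma\sim\ln\theta/\ln\ln\theta$ as $\theta\to\infty$.

***Proposition 4:*** If the workloads are independent and all $\lambda_i=0$, then $\mathsf{THR}\le\Gamma\cdot\mathsf{DYN}$.

*Proof:* Given $X$, put $Y_{ij}=\mathbb E[X_{ij}\mid U_i]$. This policy has the same bandwidth cost. Fix $j$ and scale $p$ to $1$. Take $Z$ from Proposition 1(b) for the load $\sum_iY_{ij}$, and let $\eta_i=\mathbb E[Z\mid U_i]$. Then

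$$\rho\Big(\sum_iY_{ij}\Big)=\sum_i\mathbb E[\eta_iX_{ij}]\le\mathbb E\Big[\max_i\eta_i\cdot\sum_iX_{ij}\Big].$$

By (7), $\eta_i\ln\Gamma\le c(\Gamma-1)+\Phi_c(\eta_i)$. If $\Pr(A)=s>0$, Proposition 3 with $c=g(s)/s$ therefore gives

$$\mathbb E[\mathbf 1_A\max_i\eta_i]\le g(s)\,\frac{\Gamma-1+\ln\theta}{\ln\Gamma}=\Gamma g(s).$$

So $\max_i\eta_i/\Gamma\in\mathcal Z$, and $Y$ costs at most $\Gamma$ times as much as $X$.

We now use the comonotone improvement theorem [6], [7]. It states that for integrable $Y_1,\dots,Y_N$ with sum $U$, there are nondecreasing functions $f_j$ with $\sum_jf_j(U)=U$ such that $f_j(U)$ is below $Y_j$ in convex order for each $j$.

Apply it to each row of $Y$. The new flows are nonnegative, have the same means, and vanish on forbidden links. Being nondecreasing and summing to the identity, the $f_j$ are Lipschitz on the support of $U_i$. Interpolated linearly from $f_j(0)=0$, they define a threshold policy. Convex order is preserved under independent sums, and $\rho$ is monotone in it [1, Theorem 5]. Hence no bill increases. ■

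## VI. WORST-CASE INSTANCES

Fix $\theta>1$ and $\beta\in[0,1)$, and put

$$s^*=\frac{1-\beta}{\theta-\beta}.$$

Let $\Lambda$ be the supremum of $\mathsf{FIX}/\mathsf{DYN}$ over all instances with independent workloads that satisfy (3).

***Theorem 3:*** (i) Over such instances in which each region reaches at most $d$ datacenters, the supremum of $\mathsf{FIX}/\mathsf{THR}$ is exactly $L_d$.

(ii) We have $L+s^*(\theta-L)\le\Lambda\le\min\{\theta,1+L\}$. In particular, for $\beta=0$,

$$1+L-\frac1{\ln\theta}<1+L-\frac L\theta\le\Lambda\le1+L.$$

*Proof:* The upper bounds are (4) and Theorems 1 and 2. One construction gives both lower bounds. It has $z_{ij}=0$ and $\lambda_i=0$. Fix $d$ and $\gamma\in[0,s^*)$, and let $K$ be a large integer.

**Workloads.** Put $x_\ell=\theta^{1-\ell/d}$ for $0\le\ell\le d$. For $1\le\ell\le d$, put

$$b_\ell=\frac{x_{\ell-1}-x_\ell}{\theta-1},\qquad \pi_\ell=K^{-2(\ell-1)},\qquad n_\ell=K^{2\ell-1},$$

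and set $\pi_{d+1}=0$. Note that

$$\sum_\ell b_\ell=1,\qquad 1+(\theta-1)\sum_{k>\ell}b_k=x_\ell,\qquad \sum_\ell\frac{b_\ell}{x_\ell}=\frac1{L_d}. \tag{10}$$

There are $R=n_d$ *flexible* regions, with workloads

$$U_i=\sum_{\ell=1}^d\frac{b_\ell}{\pi_\ell}\,\mathbf 1\{\xi_i<\pi_\ell\},$$

where the $\xi_i$ are independent and uniform on $(0,1)$. We call the $\ell$th term *layer $\ell$*. Its mean is $b_\ell$.

**Network.** For each level $\ell$, partition the flexible regions into groups of size $n_\ell$. Each group has its own $J$ datacenters, which all its members can reach. These have the known price $P\equiv p=1/x_\ell$ and $\mu=\theta p$. Put

$$q_\ell=\frac{n_\ell b_\ell}{J(1-\gamma)}.$$

If $\gamma=0$, take $J=1$. If $\gamma>0$, take $J=K$ and give each datacenter a *captive* region that reaches no other datacenter. At level $\ell$, a captive region independently has workload $q_\ell$ with probability $\gamma$, and $0$ otherwise.

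By (10), the sum of $pq_\ell$ over all datacenters is

$$Q=\frac{R}{(1-\gamma)L_d}.$$

**A good policy.** Send layer $\ell$ of each group to that group's level-$\ell$ datacenters. Divide it equally among those with no captive workload, or among all of them if none is free.

The group's layer-$\ell$ load is a scaled binomial variable with mean $n_\ell b_\ell$. Its relative standard deviation is at most $(n_\ell\pi_\ell)^{-1/2}=K^{-1/2}$. The fraction of free datacenters tends to $1-\gamma$ in probability. Hence each datacenter's load $V$ satisfies $V/q_\ell\to1$ in probability as $K\to\infty$.

By symmetry, $\mathbb EV=q_\ell$. Since $V\ge0$, the convergence also holds in $L^1$. By (2), the policy costs at most $(1+o(1))Q$. When $\gamma=0$ it is a threshold policy, and each region reaches $d$ datacenters.

**All fixed fractions are expensive.** At these markets, $g(s)=p\min\{\theta s,1-\beta+\beta s\}$. So any $Z$ with mean $p$ and values in $[\beta p,\theta p]$ belongs to $\mathcal Z$.

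For a level-$\ell$ datacenter, let $H$ be the event that it has captive workload, or that some member of its group has $\xi_i<\pi_{\ell+1}$. For large $K$,

$$\Pr(H)\le\gamma+1/K\le s^*.$$

Let $Z=\theta p$ on $H$, and let $Z$ be the constant off $H$ that makes $\mathbb EZ=p$. Since $\Pr(H)\le s^*$, this constant lies in $[\beta p,p]$. Thus $Z\in\mathcal Z$.

Let $i$ belong to the group. If $k>\ell$, then $\mathbb E[Z\mid\xi_i<\pi_k]=\theta p$. If $k\le\ell$, this conditional expectation is at least $p$, because $Z$ is nonincreasing in $\xi_i$ and the regions are independent. By (10),

$$\mathbb E[ZU_i]\ge p\Big(1+(\theta-1)\sum_{k>\ell}b_k\Big)=1.$$

This holds at every datacenter that region $i$ reaches. The captive region contributes $\theta p\gamma q_\ell$. By Proposition 1(a),

$$\mathsf{FIX}\ge R+\theta\gamma Q=\big((1-\gamma)L_d+\gamma\theta\big)\,Q.$$

Taking $\gamma=0$ and $K\to\infty$ proves (i). Letting $K\to\infty$, then $\gamma\uparrow s^*$ and $d\to\infty$, proves (ii). ■

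**TABLE I.** Worst-case ratios for $\beta=0$, rounded.

| $\theta$ | $L_2$ | $L$ | Lower bound on $\Lambda$ | Upper bound on $\Lambda$ |
|---|---|---|---|---|
| 1.25 | 1.059 | 1.120 | 1.224 | 1.250 |
| 2 | 1.207 | 1.443 | 1.721 | 2.000 |
| 4 | 1.500 | 2.164 | 2.623 | 3.164 |
| 10 | 2.081 | 3.909 | 4.518 | 4.909 |
| 100 | 5.500 | 21.498 | 22.283 | 22.498 |

**Remarks.** (i) The additive one has a concrete source. Flexible workload fills the hours that captive workload leaves free, and fixed fractions cannot do this.

(ii) The instances do not need a systematic day-ahead discount. Replace each known price $p$ by a price that equals $p$ with probability $1-\varepsilon$ and is otherwise high enough that $\mathbb EP=\mu$. Condition (3) still holds, and every bill grows by a factor of at most $1+\varepsilon\theta$. So Theorem 3 remains true when all the benefit of bidding comes from price uncertainty.

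## VII. IMPACTS OF CORRELATION AND CAPACITY

### A. Impact of Correlation

Independence is what saves the factor $\ln\theta$ in Theorem 1.

***Proposition 5:*** If workloads may be dependent, the supremum of $\mathsf{FIX}/\mathsf{DYN}$ under (3) is exactly $\theta$, for every $\beta\in[0,1)$.

*Proof:* The proof of (4) did not use independence. For the lower bound, fix $d\ge2$ and take a large number $N$ of datacenters, with $P\equiv1$, $\mu=\theta$, and no bandwidth cost or local-service requirement. Declare a uniformly random set of $k=\lfloor s^*N\rfloor$ datacenters *hot*, and the others *cold*.

For each set $S$ of $d$ datacenters, create a region that reaches exactly $S$. Its workload $U_S$ is $1$ if $S$ contains exactly one cold datacenter, and $0$ otherwise. The total workload is a constant $T>0$.

Let each active region send $1-k/N$ to its cold datacenter and divide the rest equally among its hot ones. By symmetry every load is exactly $T/N$, so $\mathsf{DYN}\le T$.

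The variable $Z_j=\theta\,\mathbf 1\{j\text{ is hot}\}$ lies in $\mathcal Z_j$, since $\theta\min\{s,s^*\}\le g(s)$. For $j\in S$, we have $\mathbb E[Z_jU_S]=\theta(1-1/d)\,\mathbb EU_S$. Hence $\mathsf{FIX}\ge\theta(1-1/d)T$. Let $d\to\infty$. ■

### B. Impact of Capacity

With binding capacities, no bound in terms of $\theta$ is possible. Take one region whose workload is $D>1$ with probability $D^{-2}$, and $1$ otherwise. Take two datacenters with $P=\mu=1$ and $P=\mu=D$, so that (3) holds for every $\theta$. Only the cheap one has a capacity, equal to $1$.

As in [1], capacities must hold at peak workload. Fixed fractions can therefore send at most a share $1/D$ to the cheap datacenter, and they cost at least $D-1$. A single threshold at $1$ costs less than $2$.

## VIII. RELATED WORK

**GLB and Bidding.** Routing by electricity price goes back to Qureshi *et al.* [2], and Camacho *et al.* [3] combined it with bidding. The closest work is [1], which supplies our model and the optimal bid. It optimizes over fixed fractions and does not compare them with adaptive routing.

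**Simple Policies for Two-Stage Problems.** With known prices, our dynamic benchmark is a newsvendor network [8], and fixed fractions are a linear decision rule. Affine rules have sharp-order guarantees in robust covering problems: $\Theta(\sqrt m)$ for $m$ uncertain demands in general [9], and $O(\log n/\log\log n)$ for $n$ decision variables under budgeted uncertainty [10]. Hajiaghayi *et al.* [11] give a polylogarithmic guarantee for the congestion of static routing under independent demands. These results concern other objectives, and their factors grow with the problem size.

John *et al.* [12] bound the loss of decoupled inventory policies by the ratio of two linear costs that enclose the true cost, and show that this is tight in their model. Inequality (4) is an argument of the same kind. Theorem 1 goes below it.

**Risk Sharing.** It is known that optimal sharing of one risk is comonotone [6], [7], and that it proceeds by layers for spectral risk measures [13]. Threshold policies are such layer contracts, and fixed fractions are quota shares. Theorems 2 and 3(i) determine the worst-case gap between the two on a network. We are not aware of an earlier such bound.

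**Techniques.** For $s=1$, Proposition 3 follows from the classical superadditivity of relative entropy over independent coordinates, and our proof adapts the exponential-moment method [14, Ch. 4]. He *et al.* [15] study related limits on what independent signals can reveal about one state. The order $\ln\theta/\ln\ln\theta$ in Proposition 4 is the Poisson tail familiar from comparisons of dependent and independent sums, *cf.* [16]. Geometric price ladders and reciprocal weights are standard in one-way trading [17]. The fractions (5), and the inequality in Proposition 2 that ties them to entropy, appear to be new.

## IX. CONCLUDING REMARKS

For independent workloads and nonbinding capacities, the worst-case cost ratio of fixed fractions lies between $L$ and $L+1$. The term $L$ already appears against regions that use their own thresholds and never communicate. For large $\theta$, proportional splitting therefore accounts for almost the entire worst-case loss.

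Several questions remain. We have not determined $\Lambda$ exactly: the gap is below $1/\ln\theta$ without a rebate and below $1$ with one. Our benchmark does not react to realized prices, and doing so could save more. Finally, the extremal networks are large and their workloads have very rare peaks, so the bounds do not predict the loss on a particular trace.

## APPENDIX

### A. Proof of Proposition 1

*Proof:* Let $S(t)=\Pr(V>t)$. Buying $q$ units at the realized price $x$ has expected cost

$$\int_0^q(1-\beta+\beta S(t))\,x\,dt+\int_q^\infty\mu S(t)\,dt.$$

If $x\ge\mu$, the second integrand is never larger than the first, so $q=0$ is optimal. If $x<\mu$, the first is strictly smaller exactly when $S(t)>(1-\beta)x/(\mu-\beta x)$. This defines an initial interval of $t$ that shrinks as $x$ grows. Its endpoint is thus a valid bidding curve, and it selects the smaller integrand for every $t$. Averaging over $P$ gives the formula for $\rho$.

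For (a), write $\mathbb E[ZV]=\int_0^\infty\mathbb E[Z\mathbf 1\{V>t\}]\,dt\le\rho(V)$. Taking $A=\{Z>\mu\}$ and using $g(s)\le\mu s$ shows that $Z\le\mu$ almost surely.

For (b), write $V$ as a nonincreasing function of a uniform variable $\xi$, enlarging the probability space if needed. Let $Z=\mathbb E[g'(\xi)\mid V]$. Since $g'$ is nonincreasing, $Z$ is nondecreasing in $V$, and

$$\mathbb E[Z\mathbf 1_A]=\mathbb E[g'(\xi)\Pr(A\mid V)]\le\int_0^{\Pr(A)}g'(t)\,dt=g(\Pr(A)).$$

Equality holds for the whole space and for each event $\{V>t\}$. Hence $\mathbb EZ=p$ and $\mathbb E[ZV]=\rho(V)$. ■

### B. Proof of Proposition 2

*Proof:* Drop the index $i$, and let $\sigma=\Pr(U>0)$. When $\xi>\sigma$, we have $\omega=L/\theta$, so $\omega y\le L\le Lc$. These outcomes contribute nothing to the left side.

On $(0,\sigma)$, substitute $b=B(s)$. Then $ds=r(b)\,db$, where $r=m/u$ is nonnegative and nondecreasing on $(0,1)$. Regard $\eta$ as a function of $b$, so that $y=\int_0^1\eta\,db$. Put $x(b)=1+(\theta-1)b$. Since $L\ln\theta=\theta-1$, it suffices to prove

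$$(\theta-1)\int_0^1\Big(\frac y{x(b)}-c\Big)^+r(b)\,db\le\int_0^1\Phi_c(\eta)\,r(b)\,db.$$

Both sides are linear in $r$, and $y$ does not involve $r$. We have $r=\int_0^\infty\mathbf 1\{r>t\}\,dt$, and each set $\{r>t\}$ is a final interval. So we may take $r=\mathbf 1_{(b_0,1)}$.

Let $x_0=x(b_0)=\theta b_0+(1-b_0)$. The left side is then at most

$$\int_{x_0}^\infty\Big(\frac yx-c\Big)^+dx=x_0\,\Phi_c(y/x_0).$$

Because $\eta\le\theta$,

$$y\le\theta b_0\cdot1+\int_{b_0}^1\eta\,db.$$

Thus $y/x_0$ is at most a weighted average of the number $1$, with weight $\theta b_0$, and of the values of $\eta$ on $(b_0,1)$. The weights total $x_0$. By monotonicity and Jensen's inequality,

$$x_0\,\Phi_c(y/x_0)\le\theta b_0\,\Phi_c(1)+\int_{b_0}^1\Phi_c(\eta)\,db.$$

Finally, $\Phi_c(1)=0$ because $c\ge1$. ■

### C. Proof of Proposition 3

*Proof:* Let $c'\in[0,c]$ be the left derivative of $g$ at $s$. Put

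$$\delta=c-c',\qquad \Theta=\theta-c'\ge\delta,\qquad Z_1=(Z-c')^+\le\Theta.$$

With $t=\Pr(Z>c')$, the definition of $\mathcal Z$ and the concavity of $g$ give

$$\mathbb EZ_1\le g(t)-c't\le g(s)-c's=s\delta.$$

If $\delta=0$, then $Z\le c$ and every $\Phi_c(\eta_i)$ vanishes. Assume $\delta>0$.

Let $f_i=\ln\max\{1,\eta_i/c\}$, which attains the supremum in (7) at $z=\eta_i$. Put $f=\sum_if_i$ and $\tau=\sum_i(\mathbb Ee^{f_i}-1)$. Then $\mathbb Ef\le\tau$. By independence, $\mathbb Ee^f=\prod_i\mathbb Ee^{f_i}\le e^\tau$. Moreover,

$$\sum_i\mathbb E\,\Phi_c(\eta_i)=\mathbb E[Zf]-c\tau\le\mathbb E[Z_1f]-\delta\tau.$$

Apply (7) at the level $\kappa=\delta e^{-\tau}$:

$$\mathbb E[Z_1f]\le\mathbb E\,\Phi_\kappa(Z_1)+\kappa(e^\tau-1)=\mathbb E\,\Phi_\kappa(Z_1)+\delta(1-e^{-\tau}).$$

Convexity and $\Phi_\kappa(0)=0$ give $\Phi_\kappa(Z_1)\le Z_1\Phi_\kappa(\Theta)/\Theta$. Since $\kappa/\Theta\le e^{-\tau}$,

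$$\mathbb E\,\Phi_\kappa(Z_1)\le s\delta\Big(\ln\frac\Theta\delta+\tau-1+e^{-\tau}\Big).$$

Combining the last three displays,

$$\sum_i\mathbb E\,\Phi_c(\eta_i)\le s\delta\ln\frac\Theta\delta-(1-s)\,\delta\,(\tau-1+e^{-\tau})\le s\delta\ln\Big(1+\frac{\theta-c}\delta\Big).$$

The last expression is nondecreasing in $\delta$, and $\delta\le c$. It is therefore at most $sc\ln(\theta/c)=g(s)\ln(\theta/c)$. ■
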